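\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\PGL}{PGL}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\End}{End}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Gab}[2]{\mathcal G(#1,#2)}
\newcommand{\rr}{\mathbf r}
\newcommand{\gauss}[2]{\left[\begin{smallmatrix}#1\\#2\end{smallmatrix}\right]}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
\textbf{\LARGE The List Size of Gabidulin Codes\\[1mm] at Half the Minimum Distance}

\bigskip

\begin{center}
\parbox{11.8cm}{\footnotesize
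\textbf{Abstract.}
How many codewords of a Gabidulin code can tie at half the minimum distance from a received word?
For codes of length $n$ over $\F_{q^n}$ with even distance $d=2\tau\ge4$, we show that the maximum lies between $q^n/\gamma-2$ and $q^n/\gamma+3q^{n/2}$.
Here $\gamma$ is the order of an explicit cyclic, symplectic or special linear group, according to whether $\tau/\gcd(n,\tau)$ is one, even, or odd and greater than one.
This is an asymptotic formula when $\gamma=o(q^{n/2})$, in particular for fixed $d$ and growing $n$.
If $\gamma\ge q^{n/2}$, it gives the upper bound $4q^{n/2}$, while the bound for general codes is about $q^{n-\tau}$.
The lower bound uses alternating forms. The upper bound uses Galois groups of pencils of linearized polynomials and the classification of transitive linear groups.
}
\end{center}

\section{Introduction}
A code of even minimum distance $d=2\tau$ corrects $\tau-1$ errors, and at distance $\tau$ several codewords can tie.
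For a Reed--Solomon code of length $n$, at most $n/\tau$ codewords do, because the errors have disjoint supports.
For Gabidulin codes \cite{Gab}, the largest number $\ell$ of tied codewords can be exponential.
Over $\F_{q^n}$, the two bounds of Wachter-Zeh \cite{WZ12} specialize to
\begin{equation}\label{eq:old}
\frac{q^n}{|\GL_\tau(q)|}\prod_{i=0}^{\tau-1}(1-q^{i-n})\;\le\;\ell\;\le\;\frac{q^n-1}{q^\tau-1}.
\end{equation}
This case of the upper bound is attributed in \cite{WZ12} to Augot and Loidreau.
It holds for every code of distance $d$, and some codes reach it up to a constant factor \cite{WZ13}.
Raviv and Wachter-Zeh \cite{RWZ} used subfields to improve the lower bound when $\gcd(n,\tau)>1$, and their lists attain the upper bound when $\tau$ divides $n$.
For $\tau\nmid n$, we know of no earlier upper bound of smaller order than \eqref{eq:old}.
The small lists of random Gabidulin codes \cite{GXYZ} require an extension degree much larger than the length.

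Both sides of \eqref{eq:old} are essentially $q^n$ divided by the order of a group that is transitive on the nonzero vectors of $\F_q^\tau$.
In this paper, we show that for $\tau\ge2$ the true value has this form as well, up to an additive error of $3q^{n/2}$, and we identify the group.
If $\gcd(n,\tau)=1$, it is $\Sp_\tau(q)$ for even $\tau$ and $\SL_\tau(q)$ for odd $\tau$.
The error bound is uniform in all parameters, so it is useful even when it exceeds the main term: for prime $n$ and $\tau\ge\sqrt n$, we obtain $\ell\le4q^{n/2}$.
The result also improves the upper bound of \cite{WZ12} at a range of larger radii.
It does not decide whether $\ell$ is polynomial when $n$ is prime and $\tau$ is proportional to $n$.

\section{Preliminaries}
\subsection{Definitions and Notations}
Throughout, $q$ is a power of the prime $p$, $K=\F_{q^m}$, and $x^{[i]}=x^{q^i}$.
A \emph{linearized polynomial} $f(x)=\sum_i f_ix^{[i]}$ defines an $\F_q$-linear map, and $\deg_q f$ is the largest $i$ with $f_i\ne0$.
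The \emph{subspace polynomial} of an $\F_q$-subspace of $K$ is the monic polynomial whose roots are the elements of this subspace, all simple. It is linearized.
The \emph{rank} of a word in $K^n$ is the dimension of the $\F_q$-span of its entries.
We write $\mathcal B_\tau(\rr)$ for the ball of rank radius $\tau$ with center $\rr$, and $\gauss{n}{s}$ for the number of $s$-dimensional subspaces of $\F_q^n$.

\begin{definition}[Gabidulin Code \cite{Gab}]
Fix $\F_q$-linearly independent $\alpha_1,\dots,\alpha_n\in K$ and $1\le k\le n$.
The code $\mathcal G=\Gab nk$ consists of the words $(f(\alpha_1),\dots,f(\alpha_n))$, where $f$ is linearized over $K$ and $\deg_qf<k$.
\end{definition}

Its minimum distance is $d=n-k+1$.
It has a parity-check matrix $(h_\mu^{[l]})$, $0\le l\le d-2$, $1\le\mu\le n$, with $\F_q$-linearly independent $h_\mu\in K$, and every matrix of this form defines a code of distance $d$ \cite{Gab}.

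\begin{definition}[The Constant $\gamma$]\label{def:gamma}
For $\tau\ge2$, put $g=\gcd(m,\tau)$, $Q=q^g$, $a=\tau/g$, and
\[
\gamma=\gamma(m,\tau)=
\begin{cases}
Q-1&\text{if $a=1$,}\\
|\Sp_a(Q)|=Q^{a^2/4}\prod_{i=1}^{a/2}(Q^{2i}-1)&\text{if $a$ is even,}\\
|\SL_a(Q)|=Q^{a(a-1)/2}\prod_{i=2}^{a}(Q^{i}-1)&\text{if $a\ge3$ is odd.}
\end{cases}
\]
\end{definition}

In all three cases, $\gamma\ge q^\tau-1$.

Besides standard facts on function fields \cite{Serre,Sti}, we use the theorem of Hering and Liebeck \cite{Hering}, \cite[Appendix~1]{Liebeck}, which rests on the classification of finite simple groups.
It states that a subgroup $G\le\GL_e(p)$ that is transitive on nonzero vectors satisfies one of the following.
\begin{itemize}
\item[(H1)] $G\le\Gamma\mathrm L_1(p^e)$.
\item[(H2)] $p^e=R^u$, and $G$ has a normal subgroup $\SL_u(R)$ with $u\ge2$, or $\Sp_u(R)$ with $u\ge4$, or $G_2(R)'$ with $u=6$ and $p=2$, in its natural action.
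\item[(H3)] $p^e=16$, and $G$ is $A_6=\Sp_4(2)'$ or $A_7$.
\item[(H4)] $G$ is one of finitely many further groups. For each of them, either $e=2$ and $p\nmid|G|$, or $p^e\in\{3^4,3^6\}$ and $9\nmid|G|$.
\end{itemize}

\subsection{Problem Statement}

\begin{problem}[Number of Ties]
Let $\Gab nk$ have minimum distance $d=2\tau\ge4$. Which values does $|\mathcal B_\tau(\rr)\cap\mathcal G|$ take, and how large is
\[
\ell=\max_{\rr\in K^n}|\mathcal B_\tau(\rr)\cap\mathcal G|\;?
\]
\end{problem}

If the distance from $\rr$ to the code is smaller than $\tau$, the list has one element, and if it is larger, the list is empty.
Hence only words at distance exactly $\tau$ from the code need to be considered.

\section{A Lower Bound at Half the Distance}
The bounds in \cite{WZ12,RWZ} apply the pigeonhole principle to subspace polynomials and give about $q^n/|\GL_a(Q)|$ codewords.
For odd $a$, we follow this argument and add the known restriction on the lowest coefficient of a subspace polynomial (see \cite{MS}).
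For even $a$, we count alternating forms instead, written as linearized polynomials as in the work of Delsarte and Goethals \cite{DG}.

\begin{theorem}[Lower Bound at Half the Distance]\label{thm:lower}
Let $n=m$ and let $\Gab nk$ have minimum distance $d=2\tau\ge4$. Then
\[
\ell\;\ge\;\frac{q^n-q^\tau}{\gamma}\;\ge\;\frac{q^n}{\gamma}-2 .
\]
\end{theorem}

\begin{proof}
Identify words with $\F_q$-linear maps $K\to K$, that is, with linearized polynomials whose coefficients are indexed modulo $n$.
Suppose that several maps of rank $\tau$ agree in $d-1$ cyclically consecutive coefficients.
After composition on the right with a suitable $x^{[i]}$, they agree in the positions $k,\dots,n-1$.
They then lie in one coset of the code, so their number is at most $\ell$.

We use only $\F_Q$-linear maps $f(x)=\sum_i c_ix^{Q^i}$ of $\F_Q$-rank $a$, where $i$ runs modulo $n/g\ge2a$.
It suffices that they agree in $2a-1$ consecutive $c_i$.
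Together with the adjacent zero coefficients, this accounts for $2ag-1=d-1$ consecutive positions.

\emph{Let $a$ be even.}
Let $\Tr$ be the trace from $K$ to $\F_Q$. For $\F_Q$-linearly independent $y_1,z_1,\dots,y_{a/2},z_{a/2}\in K$, put
\[
f(x)=\sum_{\nu=1}^{a/2}\bigl(y_\nu\Tr(z_\nu x)-z_\nu\Tr(y_\nu x)\bigr).
\]
The image of $f$ is the span of the $y_\nu$ and $z_\nu$, so $f$ has $\F_Q$-rank $a$.
Two tuples give the same map exactly if they differ by a symplectic change of basis.
Thus there are $\prod_{i=0}^{a-1}(q^n-Q^i)/\gamma$ such maps.
Their coefficients $c_i=\sum_\nu(y_\nu z_\nu^{Q^i}-z_\nu y_\nu^{Q^i})$ satisfy
\[
c_0=0,\qquad c_{-i}=-c_i^{Q^{-i}}.
\]
Hence $c_1,\dots,c_{a-1}$ determine the $2a-1$ coefficients $c_{1-a},\dots,c_{a-1}$, and the pigeonhole principle gives
\[
\ell\ge\frac{\prod_{i=0}^{a-1}(q^n-Q^i)}{\gamma\,q^{n(a-1)}}
\ge\frac{q^n-\sum_{i=0}^{a-1}Q^i}{\gamma}\ge\frac{q^n-q^\tau}{\gamma}.
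\]

\emph{Let $a$ be odd.}
Take the subspace polynomials of all $\F_Q$-subspaces of dimension $w=n/g-a$.
There are $\prod_{i=0}^{a-1}(q^n-Q^i)/|\GL_a(Q)|$ of them. They have $\F_Q$-rank $a$ and agree in the $a$ coefficients $c_w,\dots,c_{n/g-1}$.
This settles $a=1$.

For $a\ge3$, note that $c_{n/g}=c_0$ is the product of the nonzero roots.
Grouping the roots by $\F_Q$-lines shows that it is a nonzero $(Q-1)$-th power times a sign that depends only on $w$.
It therefore takes at most $(q^n-1)/(Q-1)$ values.
Fixing $c_0$ and the $a-2$ coefficients $c_{w-a+2},\dots,c_{w-1}$ gives
\[
\ell\ge\frac{\prod_{i=1}^{a-1}(q^n-Q^i)}{\gamma\,q^{n(a-2)}}\ge\frac{q^n-q^\tau}{\gamma}.\qedhere
\]
\end{proof}

For even $a$, the gain over \cite{WZ12,RWZ} is a factor of order $Q^{a(a-1)/2}$.
For prime $n$ and even $\tau\sim c\sqrt n$, the lower bound in \eqref{eq:old} is exponential in $n$ if $c<1$, and Theorem~\ref{thm:lower} extends this to $c<\sqrt2$.

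\begin{example}
For $\Gab{127}{116}$ over $\F_{2^{127}}$, we have $d=12$, and \eqref{eq:old} places $\ell$ between about $2^{92.8}$ and $2^{121.0}$.
Here $\gamma=|\Sp_6(2)|=1451520$, so Theorem~\ref{thm:lower} gives about $2^{106.5}$ codewords.
By Theorem~\ref{thm:upper} below, this bound is exact up to a relative error smaller than $2^{-41}$.
\end{example}

\section{An Upper Bound at Half the Distance}
We first show that the list is described by a pencil of linearized polynomials.
The proof uses the key equation of syndrome decoding \cite{Gab}.

\begin{lemma}\label{lem:pencil}
Let $n\le m$ and $d=2\tau\ge4$, and let $\rr$ have distance $\tau$ from $\Gab nk$.
There are linearized polynomials $A,B$ over $K$ such that
\begin{equation}\label{eq:pencil}
\begin{gathered}
\text{$A$ is a subspace polynomial of $K$ with $\deg_qA=\tau>\deg_qB$,}\\
\text{$A$ and $B$ have no common nonzero root,}
\end{gathered}
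\end{equation}
and $|\mathcal B_\tau(\rr)\cap\mathcal G|$ is at most the number $N$ of $t\in K$ for which $A+tB$ has $q^\tau$ distinct roots in $K$.
For $n=m$, it equals $N$.
\end{lemma}

\begin{proof}
Let a word have its entries in the span of $\F_q$-linearly independent $\beta_1,\dots,\beta_\tau$.
Its syndrome has the form $S_l=\sum_\nu\beta_\nu\xi_\nu^{[l]}$, $0\le l\le2\tau-2$, where the $\xi_\nu$ are $\F_q$-linear combinations of the $h_\mu$.
They are independent if the word has rank $\tau$.
For $\Lambda(x)=\sum_{i=0}^\tau\lambda_ix^{[i]}$, we obtain
\begin{equation}\label{eq:key}
\sum_{i=0}^\tau\lambda_iS_{l-i}^{[i]}=\sum_{\nu=1}^\tau\Lambda(\beta_\nu)\,\xi_\nu^{[l]},\qquad\tau\le l\le2\tau-2 .
\end{equation}
Call $\Lambda$ a solution if the left sides vanish for the syndrome of $\rr$.

Apply \eqref{eq:key} to one fixed error $\rr-\mathbf c$ of rank $\tau$.
The matrix $(\xi_\nu^{[l]})$ is a parity-check matrix of a code of length $\tau$, dimension one and distance $\tau$.
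Its kernel is thus spanned by a vector $(y_1,\dots,y_\tau)$ with $\F_q$-linearly independent entries.
Let $A$ be the subspace polynomial of the span of the $\beta_\nu$, and define $B$ by $\deg_qB<\tau$ and $B(\beta_\nu)=y_\nu$.
Then \eqref{eq:pencil} holds, and the monic solutions of $q$-degree $\tau$ are exactly the $A+tB$ with $t\in K$.

Every error in the list has rank $\tau$, and by \eqref{eq:key} the subspace polynomial of the span of its entries is a solution.
Different errors have different spans, because $\tau<d$. This proves the inequality.

Conversely, let $\Lambda=A+tB$ have $q^\tau$ distinct roots in $K$.
The $q^{n\tau}$ words whose entries are roots of $\Lambda$ have distinct syndromes, and the left sides of \eqref{eq:key} vanish for all of them.
Since $\lambda_0\ne0$, they vanish for exactly $q^{m\tau}$ sequences $(S_l)$.
For $n=m$, one of these words therefore has the syndrome of $\rr$.
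\end{proof}

From now on, let $\tau\ge2$, let $A,B$ satisfy \eqref{eq:pencil}, and let $t$ be an indeterminate.
Let $L$ be the splitting field of $A+tB$ over $K(t)$, let $V\cong\F_q^\tau$ be the space of roots, and let $G\le\GL(V)$ be the Galois group.
The place $t=0$ splits completely, so $K$ is the full constant field of $L$.
Hence $G$ is also the Galois group over $\bar K(t)$.
Since $t=-A(x)/B(x)$ has degree $q^\tau-1$ as a function of $x$, the group $G$ is transitive on $V\setminus\{0\}$.

The derivative of $A+tB$ is $A_0+tB_0$.
Thus the only branch points are $\infty$ and, if $B_0\ne0$, the point $t_0=-A_0/B_0$.
At a branch point, we write the equation as
\[
C(x)+sD(x)=0,
\]
where $(C,D,s)=(A+t_0B,\,B,\,t-t_0)$ at $t_0$ and $(C,D,s)=(B,A,1/t)$ at $\infty$.
Fix a valuation $v$ of $L$ above this point with $v(s)=1$.
Let $I$ be its inertia group, and let $P$ be the wild inertia group, which is the normal Sylow $p$-subgroup of $I$.
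Put
\[
V_0=\{x\in V:v(x)>0\},\qquad V_1=\{x\in V:v(x)\ge0\}.
\]
Let $i$ and $j$ be the smallest and the largest $q$-degree of a term of $C$.
The following table lists the three possible situations and defines subspaces $U\subseteq W$.
\[
\begin{array}{c|c|c|c|c}
&\text{branch point}&\text{degrees}&U&W\\\hline
B_0\ne0&t_0&0<i\le j=\tau&V_0&V_0\\
B_0\ne0&\infty&0=i\le j<\tau&V_1&V_1\\
B_0=0&\infty&0<i\le j<\tau&V_0&V_1
\end{array}
\]

\begin{lemma}\label{lem:local}
At each branch point, the following holds.
\begin{itemize}
\item[(a)] $\dim V_0=i$ and $\dim V_1=j$. The orbits of $I$ on $V\setminus\{0\}$ are $V_0\setminus\{0\}$, the cosets of $V_0$ in $V_1\setminus V_0$, and $V\setminus V_1$, with empty sets omitted.
\item[(b)] The orbits of $P$ are the points of $U$, the cosets of $U$ in $W\setminus U$, and the cosets of $W$ in $V\setminus W$. Moreover, $P\ne1$ if and only if $U\ne0$ and $W\ne V$.
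\item[(c)] If $i>0$, then $V_0$ can be identified with $\F_{q^i}$ so that $I$ acts through a surjective character $\theta\colon I\to\F_{q^i}^*$.
A Frobenius element $\varphi\in G$ at $v$ preserves $V_0$, and $\theta(\varphi\sigma\varphi^{-1})=\theta(\sigma)^{q^m}$ for all $\sigma\in I$.
\end{itemize}
\end{lemma}

\begin{proof}
The orbits of $I$ correspond to the zeros of $s=-C(x)/D(x)$ on the projective $x$-line over $\bar K$, and their lengths are the multiplicities.
These zeros are $x=0$ with multiplicity $q^i-1$, the $q^{j-i}-1$ nonzero roots of $C$ with multiplicity $q^i$ each, and $x=\infty$ with multiplicity $q^\tau-q^j$.
This gives (a).

Inside an orbit of $I$, every orbit of $P$ has as its length the $p$-part of the length of that orbit.
In particular, $P$ acts trivially on $V_0$ and on $V/V_1$, since $I$ is transitive on the nonzero vectors of both.
Its orbits have length $q^i$ in $V_1\setminus V_0$ and length $q^j$ in $V\setminus V_1$, so they are cosets of $V_0$ and of $V_1$, respectively.
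This gives (b).

For (c), fix $0\ne x\in V_0$. All nonzero elements of $V_0$ have valuation $1/(q^i-1)$.
Therefore, sending $y$ to the residue of $y/x$ is an injective $\F_q$-linear map on $V_0$.
It turns $\sigma\in I$ into multiplication by the residue $\theta(\sigma)$ of $\sigma(x)/x$, which does not depend on $x$.
Since $x^{q^i-1}/s$ is a unit, $\theta(\sigma)\in\F_{q^i}^*$, and $\theta$ is onto by (a).
The branch point is $K$-rational, so $\varphi$ raises residues to the power $q^m$. This yields the last formula.
\end{proof}

If $P=1$ at all branch points, then by (b) the pencil is spanned by $x$ and $x^{[\tau]}$, and $G$ is cyclic.
In all other cases the ramification is wild.
Nevertheless, the genus of $L$ is at most proportional to $|G|$, with an absolute constant. This makes our error term independent of $\tau$.

\begin{lemma}\label{lem:genus}
The genus $\mathfrak g$ of $L$ satisfies $2\mathfrak g-2\le2|G|/(q-1)$.
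\end{lemma}

\begin{proof}
At a branch point, let $\delta$ be the different exponent divided by $|I|$.
The Hurwitz formula reads $2\mathfrak g-2=|G|(\sum\delta-2)$.
We extend the constants to $\bar K$ and complete at $v$.
Let $\Pi$ be a uniformizer of the completion of $L$, and put $\iota(\sigma)=v(\sigma\Pi-\Pi)$ for $\sigma\in I$.

Choose $\sigma\ne1$ with $\iota(\sigma)$ maximal, and choose $x\in V$ with $\sigma x\ne x$.
Let $H$ be the stabilizer of $x$ in $I$.
Let $\pi$ be the uniformizer of $\bar K(x)$ at $v$ of the form $x-c$ or $1/x$.
Transitivity of the different gives
\[
\delta=\sum_{1\ne\eta\in H}\iota(\eta)+v(ds/d\pi).
\]
To bound the sum, we use Tate's argument from \cite[IV, \S1]{Serre}.
Write $\pi=f(\Pi)$ with $f\in\bar K[[s]][T]$.
Then $\prod_{\eta\in H}(T-\eta\Pi)$ divides $f(T)-\pi$ over the valuation ring.
Applying $\sigma$ to the coefficients and substituting $T=\Pi$ shows that $\sum_{\eta\in H}\iota(\sigma\eta)\le v(\sigma\pi-\pi)$.
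For $\eta\ne1$, we have $\iota(\sigma\eta)\ge\min\{\iota(\sigma),\iota(\eta)\}=\iota(\eta)$. Hence
\begin{align*}
\delta&\le v(\sigma\pi-\pi)+v(ds/d\pi)=v(\sigma x-x)+v(ds/dx)\\
&=v(\sigma x-x)+v(C_0+sD_0)-v(D(x)).
\end{align*}
For $\pi=1/x$, the first equality uses $v(\sigma x)=v(x)$.

Since $0\ne\sigma x-x\in V$, the first two terms add up to at most $1/(q^i-1)+1\le q/(q-1)$ if $i>0$, and to at most $0$ if $i=0$.
The term $-v(D(x))$ is at most $0$ if $x\in V_1$.
Otherwise $j<\tau$, and it equals $q^\tau/(q^\tau-q^j)\le q/(q-1)$.
Each of the conditions $i>0$ and $j<\tau$ holds at exactly one branch point.
Thus $\sum\delta\le2q/(q-1)$.
\end{proof}

The group $G$ can be small if it preserves the structure of a vector space over an extension of $\F_q$.
The next lemma shows that, apart from one trivial exception, this extension is a subfield of $K$.
This is where $\gcd(m,\tau)$ enters.

\begin{lemma}\label{lem:field}
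Let $\E\subseteq\End(V)$ be a field of order $q^b$ that contains $\F_q$ and is normalized by $G$.
If $G\ne\GL_2(2)$, then $G$ commutes with $\E$, and $b$ divides $m$.
\end{lemma}

\begin{proof}
\emph{Step 1: every wild inertia group $P$ commutes with $\E$.}
Suppose that the subfield $\E_0$ of elements commuting with $P$ is proper.
Take $0\ne x\in U$, and take $c\in\E$ of degree $p$ over $\E_0$.
The $P$-orbit of $cx$ has $p$ elements, and by Lemma~\ref{lem:local}(b) it is a union of cosets of $U$.
Hence $|U|=p$. Since $\E_0x\subseteq U$, we get $\E_0=\F_q=\F_p$.

As a $p$-group, $P$ stabilizes an $\E$-hyperplane $Y$ of $V$ and fixes a nonzero vector of $V/Y$.
This identifies $V/Y$ with $\E$, on which $P$ acts as the full Galois group.
The space $W$ is spanned by the vectors $\sigma y-y$ with $\sigma\in P$ and $y\in V$.
Its image in $V/Y$ is thus the kernel of the trace, which has $p^{b-1}$ elements.
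An orbit $y+W$ maps onto a Galois orbit, so $p^{b-1}\le b$. This forces $p=b=2$.
Moreover $Y\subseteq W$, since otherwise $Y$ would contain an orbit $y+W$, and hence $W$.
It follows that $|W|=2^{\tau-1}$.

Fix $y\in W\setminus Y$, so that $V=Y\oplus\E y$.
If $\sigma\in P$ commutes with $\E$, then $(\sigma-1)Y$ is an $\E$-subspace of $U$, and is therefore zero.
So $\sigma$ is determined by $(\sigma-1)y\in U$.
These $\sigma$ form a subgroup of index two, which shows $|P|\le4$.
But $P$ has an orbit of length $2^{\tau-1}$, and $\tau$ is even.
Thus $\tau=2$ and $G=\GL_2(2)$, which was excluded.

\emph{Step 2: at the branch point with $i>0$, the group $I$ commutes with $\E$.}
Here $V_0$ is the fixed space of $P$, so it is an $\E$-subspace by Step~1, and $b\le i$.
The centralizer $I_0$ of $\E$ in $I$ has index at most $b$. Hence $\theta(I_0)$ has index at most $i$ in $\F_{q^i}^*$.
The multiplicative group of a proper subfield has index at least $q^{i/2}+1>i$, so $\theta(I_0)$ generates $\F_{q^i}$.
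This field is its own centralizer in $\End(V_0)$.
Therefore $\E$ acts on $V_0$ as the subfield $\F_{q^b}\subseteq\F_{q^i}$.
This action is faithful and commutes with $I$, which proves the claim.

\emph{Step 3.}
By Steps 1 and 2, the fixed field of the centralizer of $\E$ in $G$ is a tame extension of $K(t)$ with at most one branch point.
By the Hurwitz formula, it equals $K(t)$. So $G$ commutes with $\E$.
Finally, choose $\sigma\in I$ such that $\theta(\sigma)$ generates $\F_{q^b}^*$.
On $V_0$, it acts as an element of $\E$, and so it commutes there with $\varphi$.
Lemma~\ref{lem:local}(c) gives $\theta(\sigma)^{q^m}=\theta(\sigma)$, that is, $b\mid m$.
\end{proof}

We can now list the possible groups.
For monomial $B$, Hering's theorem was applied to such pencils by Ferraguti and Micheli \cite{FM} and by Bartoli, Giulietti and Zini \cite{BGZ} in the study of scattered polynomials.
The case of $B=x$, odd prime $\tau$ and coefficients in $\F_q$ was settled in \cite{GM,Mueller}.
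Linearized polynomials with symplectic Galois group appear in the work of Abhyankar \cite{Abh} and Elkies \cite{Elkies}.
We need arbitrary $B$ and $\tau$.

\begin{theorem}[Galois Group of the Pencil]\label{thm:group}
Let $\tau\ge2$ and let $A,B$ satisfy \eqref{eq:pencil}.
Then $G$ is one of
\[
\GL_u(q^b),\qquad\SL_u(q^b),\qquad\Sp_u(q^b),\qquad\text{with $ub=\tau$ and $b\mid\gcd(m,\tau)$,}
\]
or possibly $G=A_7$ if $(q,\tau)=(2,4)$.
In all cases, $|G|\ge\gamma(m,\tau)$.
\end{theorem}

\begin{proof}
The group $\GL_2(2)$ is on the list, so we exclude it while we go through (H1)--(H4). Write $q^\tau=p^e$.

In case (H1), $G$ normalizes a field $\E$ of order $p^e$, and $G\cap\E^*$ has index at most $e$ in $\E^*$.
As in Step~2 above, this subgroup generates $\E$. So the scalars $\F_q$ commute with $\E$ and lie in it.
Lemma~\ref{lem:field} gives $G=\GL_1(q^\tau)$ and $\tau\mid m$.

Outside (H1), $G$ is not cyclic, so we can fix a branch point with $P\ne1$.
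In case (H4), this requires $|P|=3$ and $|V|\ge81$.
By Lemma~\ref{lem:local}(b), $U=W$ then has order $3$, and it is both the kernel and the image of $\sigma-1$ for a generator $\sigma$ of $P$.
This gives $|V|=9$, a contradiction.

In the cases (H2) and (H3), let $\E=\F_R$ be the field of endomorphisms that commute with the group named there; in (H3) we have $R=2$ and $u=4$.
This field contains $\F_q$ and is normalized by $G$.
By Lemma~\ref{lem:field}, $R=q^b$ with $b\mid m$, and $G\le\GL_u(R)$.
In particular, $A_7$ requires $(q,\tau)=(2,4)$.
We now take dimensions over $\E$.
If $B_0=0$, there is only one branch point, so $G$ has no nontrivial quotient of order prime to $p$.

Suppose that $G$ contains $\SL_u(R)$. If $B_0=0$, it follows that $G=\SL_u(R)$.
If $B_0\ne0$, the inertia group at $t_0$ acts trivially on $V/V_0$, and its determinant on $V_0$ is the norm of $\theta$ to $\E$.
This is surjective, so $G=\GL_u(R)$.

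It remains to treat $\Sp_u(R)$ with $u\ge4$, $G_2(R)'$ and $A_6$.
Here $G$ preserves a symplectic form up to scalars.
The group $P$ consists of isometries, so $W=U^\perp$, and $V/W$ is dual to $U$ up to a scalar character.
If $B_0\ne0$, then $U=W$ has dimension $u/2\ge2$.
By Lemma~\ref{lem:local}(a), $I$ acts trivially on one of $U$ and $V/W$, and transitively on the nonzero vectors of the other.
This contradicts the duality.
Hence $B_0=0$, $U=V_0$, $W=V_1$, and $G\le\Sp_u(R)$.

Assume that $G\ne\Sp_u(R)$. Then $p=2$, and either $G=A_6$ or $G$ lies in the normalizer $G_2(R)$ of $G_2(R)'$ in $\Sp_6(R)$.
In characteristic two, a transitive subgroup of $\Sp_u(R)$ that contains one transvection contains all of them. So $G$ contains none.
If $\dim U=1$, then $P$ lies in the group of isometries that act trivially on $U$ and $U^\perp/U$.
This group has order $R^{u-1}$ and contains transvections.
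Since $P$ has an orbit of length $|W|=R^{u-1}$, it is the whole group, a contradiction.
Thus $\dim U\ge2$.

\emph{Let $G\le G_2(R)$.}
As $I$ normalizes $P\ne1$, the Borel--Tits theorem places it in a maximal parabolic subgroup of $G_2(R)$.
There are two kinds (see \cite[Section~4.3]{Wilson}).
One stabilizes a subspace of dimension one.
The other stabilizes a subspace $Z$ of dimension two, induces $\GL_2(R)$ on $Z$, and acts on $Z^\perp/Z$ through a faithful representation of the quotient $\PGL_2(R)$.
By Lemma~\ref{lem:local}(a), every nonzero $I$-stable subspace contains $U$. So we have the second kind, with $Z=U$.
Since $I$ is transitive on $U\setminus\{0\}$, it has an element that is not scalar on $U$.
This element acts nontrivially on $U^\perp/U=V_1/V_0$, contrary to Lemma~\ref{lem:local}(a).

\emph{Let $G=A_6$.}
Then $i=j=2$, and the orbits of $I$ have lengths $3$ and $12$.
A subgroup of $A_6$ with order divisible by $12$ and with a normal Sylow $2$-subgroup is an $A_4$, so $I\cong A_4$.
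For $0\ne x\in V$, the different of $\bar K(x)/\bar K(t)$ has degree $2\cdot15-2=28$, of which the tame place contributes $2$.
So the place of index $12$ has different exponent $26$, and the same holds for $L$ because $|I|=12$.
The two classes of subgroups $A_4$ in $A_6$ are exchanged by an outer automorphism.
Hence $G$ has a transitive action of degree six in which $I$ has orbits of lengths $4,1,1$.
The corresponding extension of $\bar K(t)$ has exactly one ramified place, with different exponent $(26-2)/3=8$.
The Hurwitz formula gives $2\mathfrak g'-2=-12+8$ for its genus $\mathfrak g'$, which is impossible.
This completes the list of groups.

Finally, we compare orders. For $a=1$, transitivity gives $|G|\ge q^\tau-1=\gamma$.
For $G=A_7$, we have $\gamma\le720<|G|$.
Otherwise, since $b\mid g$, restriction of scalars embeds $\SL_a(Q)$ in $\SL_u(q^b)$ and, for even $a$, $\Sp_a(Q)$ in $\Sp_u(q^b)$.
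This leaves the case that $a$ is odd and $G=\Sp_u(q^b)$.
Then $g/b$ is even, and $G$ contains $\Sp_{2a}(Q^{1/2})$, of order $Q^{a^2/2}\prod_{l=1}^a(Q^l-1)>|\SL_a(Q)|$.
\end{proof}

Together with the Hasse--Weil bound, this gives the main result.

\begin{theorem}[Upper Bound at Half the Distance]\label{thm:upper}
Let $\Gab nk$ over $\F_{q^m}$ have $n\le m$ and $d=2\tau\ge4$. Then
\[
\ell\le\frac{q^m}{\gamma(m,\tau)}+3q^{m/2}.
\]
For $n=m$, we therefore have
\begin{equation}\label{eq:main}
\frac{q^n}{\gamma}-2\;\le\;\ell\;\le\;\frac{q^n}{\gamma}+3q^{n/2}.
\end{equation}
Moreover, for $n=m$, the list size of every word at distance $\tau$ from the code differs by at most $3q^{n/2}$ from $q^n/|G|$, where $G$ is one of the groups in Theorem~\ref{thm:group}.
\end{theorem}

\begin{proof}
Let $\rr$ have distance $\tau$ from the code, and take $A,B,N$ from Lemma~\ref{lem:pencil}.
By Hensel's lemma, $N$ is the number of rational places of $K(t)$ that split completely in $L$.
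Every other rational place of $L$ lies over a branch point.
There are at most two branch points, each with $|I|\ge2$.
So the number of rational places of $L$ lies between $N|G|$ and $(N+1)|G|$.
By the Hasse--Weil bound, it differs from $q^m+1$ by at most $2\mathfrak gq^{m/2}$.
Lemma~\ref{lem:genus}, $|G|\ge3$ and $q^{m/2}\ge4$ now give
\[
\Bigl|N-\frac{q^m}{|G|}\Bigr|\le1+\Bigl(\frac2{|G|}+\frac2{q-1}\Bigr)q^{m/2}\le3q^{m/2}.
\]
The claims follow from Lemma~\ref{lem:pencil} and Theorems~\ref{thm:lower} and~\ref{thm:group}.
\end{proof}

Puncturing carries the bound over to larger radii and to odd $d$.

\begin{corollary}[Larger Radii]\label{cor:larger}
Let $\Gab nk$ over $\F_{q^m}$ have $n\le m$, and let $\rho$ be an integer with $d/2\le\rho\le d-2$.
The number of codewords at distance exactly $\rho$ from any word is at most
\[
\frac{\gauss{n}{2\rho-d}}{\gauss{\rho}{2\rho-d}}\left(\frac{q^m}{\gamma(m,d-\rho)}+3q^{m/2}\right).
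\]
\end{corollary}

\begin{proof}
Put $w=2\rho-d$, and regard the errors as $m\times n$ matrices over $\F_q$.
For a $w$-dimensional subspace $X\subseteq\F_q^n$, multiply all words on the right by an $n\times(n-w)$ matrix over $\F_q$ with left kernel $X$.
This maps the code bijectively onto a code $\Gab{n-w}{k}$ of distance $2(d-\rho)$.
An error of rank $\rho$ whose row space contains $X$ is mapped to an error of rank $\rho-w=d-\rho$.
Theorem~\ref{thm:upper} thus bounds the number of these errors by the expression in parentheses.
There are $\gauss nw$ choices of $X$, and every error is counted $\gauss\rho w$ times.
\end{proof}

The corresponding term in \cite[Theorem~2]{WZ12} has $(q^{n-w}-1)/(q^{\rho-w}-1)\ge q^{n-\rho}$ in place of the parentheses.
If $n=m$ is prime and $d-\rho\ge\sqrt n$, then $\gamma(n,d-\rho)\ge q^{n/2}$.
For $\rho<n/2$, Corollary~\ref{cor:larger} then divides that term by at least $q^{n/2-\rho}/4$.

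We return to $n=m$ and $d=2\tau$.
By \eqref{eq:main}, $\ell\sim q^n/\gamma$ whenever $\gamma=o(q^{n/2})$.
This covers all $2\le\tau\le c\sqrt n$ with fixed $c<1/\sqrt2$.
It also covers some codes of constant rate: for $n=7g$ and $\tau=2g$, we get $\ell\sim q^{4n/7}$, where the bounds of \cite{RWZ} and \cite{WZ12} are about $q^{3n/7}$ and $q^{5n/7}$.
For prime $n$ and $\tau$ much larger than $\sqrt n$, the main term is below one and only the bound $\ell\le4q^{n/2}$ remains.
Our method does not tell whether exponentially many codewords can tie in this range.

\begin{thebibliography}{99}

\bibitem{Gab}
E.~M. Gabidulin, ``Theory of codes with maximum rank distance,'' \emph{Probl. Peredachi Inf.}, vol.~21, no.~1, pp.~3--16, 1985.

\bibitem{WZ12}
A.~Wachter-Zeh, ``Bounds on list decoding Gabidulin codes,'' arXiv:1205.0345, 2012.

\bibitem{WZ13}
A.~Wachter-Zeh, ``Bounds on list decoding of rank-metric codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, pp.~7268--7277, 2013.

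\bibitem{RWZ}
N.~Raviv and A.~Wachter-Zeh, ``Some Gabidulin codes cannot be list decoded efficiently at any radius,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~4, pp.~1605--1615, 2016; arXiv:1501.04272.

\bibitem{GXYZ}
Z.~Guo, C.~Xing, C.~Yuan, and Z.~Zhang, ``Gabidulin codes achieve list decoding capacity with an order-optimal column-to-row ratio,'' in \emph{APPROX/RANDOM 2025}, LIPIcs, vol.~353, article~43.

\bibitem{Serre}
J.-P. Serre, \emph{Local Fields}. Springer, 1979.

\bibitem{Sti}
H.~Stichtenoth, \emph{Algebraic Function Fields and Codes}, 2nd~ed. Springer, 2009.

\bibitem{Hering}
C.~Hering, ``Transitive linear groups and linear groups which contain irreducible subgroups of prime order, II,'' \emph{J. Algebra}, vol.~93, pp.~151--164, 1985.

\bibitem{Liebeck}
M.~W. Liebeck, ``The affine permutation groups of rank three,'' \emph{Proc. London Math. Soc. (3)}, vol.~54, pp.~477--516, 1987.

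\bibitem{MS}
G.~McGuire and J.~Sheekey, ``A characterization of the number of roots of linearized and projective polynomials in the field of coefficients,'' arXiv:1806.05853, 2018.

\bibitem{DG}
P.~Delsarte and J.-M. Goethals, ``Alternating bilinear forms over $GF(q)$,'' \emph{J. Combin. Theory Ser. A}, vol.~19, pp.~26--50, 1975.

\bibitem{FM}
A.~Ferraguti and G.~Micheli, ``Exceptional scatteredness in prime degree,'' arXiv:2002.00500, 2020.

\bibitem{BGZ}
D.~Bartoli, M.~Giulietti, and G.~Zini, ``Towards the classification of exceptional scattered polynomials,'' arXiv:2206.13795, 2022.

\bibitem{GM}
R.~Gow and G.~McGuire, ``On Galois groups of linearized polynomials related to the general linear group of prime degree,'' arXiv:2207.14113, 2022.

\bibitem{Mueller}
P.~M\"uller, ``A note on Galois groups of linearized polynomials,'' arXiv:2311.14953, 2023.

\bibitem{Abh}
S.~S. Abhyankar, ``More nice equations for nice groups,'' \emph{Proc. Amer. Math. Soc.}, vol.~124, pp.~2977--2991, 1996.

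\bibitem{Elkies}
N.~D. Elkies, ``Linearized algebra and finite groups of Lie type, I: Linear and symplectic groups,'' \emph{Contemp. Math.}, vol.~245, pp.~77--107, 1999.

\bibitem{Wilson}
R.~A. Wilson, \emph{The Finite Simple Groups}. Springer, 2009.

\end{thebibliography}
\end{document}
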